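\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\OT}{{\Omega_T}}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ps}{\mathsf P}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title[When does a measure in time see a re-entrant corner?]{When does a measure in time see a re-entrant corner? Two-sided error estimates for a parabolic control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear finite elements and the implicit Euler scheme for a parabolic control problem with zero initial value in a polygon with one re-entrant corner, of angle $\pi/\beta$. The state equation contains a source $\sigma\tau$, where $\tau$ is a measure in time. For each $\tau$, we determine the $L^2(L^2)$ error caused by this source, in the worst case over the unit ball of amplitudes $\sigma\in C([0,T];L^2(\Omega))$, up to constants independent of $\tau$. The formula involves two maximal functions of $|\tau|$. It holds for all time partitions and all sufficiently fine, time-independent, shape-regular meshes. It carries over to the optimal state, up to an additive term equal to the error bound for square-integrable sources. If $\tau$ vanishes near the final time and its correlation integral behaves like $r^D$ with $D\ne2\beta-1$, the exact order on quasi-uniform grids is $k^{(1+D)/2}+h^{\min\{1+D,2\beta\}}$. At $D=2\beta-1$, two measures with comparable correlation integrals can have different rates. We also construct, for every measure, time partitions that give first order in time.
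\end{abstract}

\maketitle

\noindent\emph{Mathematics subject classification}: 65M15, 65M60, 49M25, 42B25.

\noindent\emph{Key words.} Measure data, re-entrant corner, two-sided error estimates, maximal function, correlation dimension, optimal control.

\section{Introduction}

Our purpose is to find out how the finite element error depends on the measure $\tau$ in the control problem
\begin{equation}\label{cost}
\min_{u\in U_{ad}}\ \frac12\|y-y_d\|_{L^2(\OT)}^2+\frac\Lambda2\|u\|_{L^2(\OT)}^2
\end{equation}
governed by
\begin{equation}\label{state}
\partial_ty-\Delta y=\sigma\tau+u\ \text{ in }\OT,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0-)=0,
\end{equation}
with the admissible set
\begin{equation}\label{adm}
U_{ad}=\{u\in L^2(\OT):u_a\le u\le u_b\text{ a.e.}\}.
\end{equation}
Here $\OT=\Omega\times(0,T)$, and $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon with exactly one re-entrant corner. Its angle is $\omega\in(\pi,2\pi)$, and we put
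\[
\beta=\pi/\omega\in(\tfrac12,1),\qquad \alpha=2\beta-1\in(0,1).
\]
The data are a finite real Borel measure $\tau$ on $[0,T]$, an amplitude $\sigma\in C([0,T];L^2(\Omega))$, a target $y_d\in L^2(\OT)$, and real numbers $\Lambda>0$ and $u_a<u_b$. An initial value in $L^2(\Omega)$ acts as an atom of $\tau$ at $t=0$, and is therefore not listed separately.

On convex domains, Gong \cite{Gong} analyzed the state equation with mesh size $h$ and time step $k$. For $k$ of size $h^2$, his $L^2(\OT)$ bound has order $h+k^{1/2}$. The associated control problem was treated by Shakya and Sinha \cite{ShakyaSinha}, and controls that are themselves measures in time by Gong and Liang \cite{GongLiang}. Our starting point is the work of Shakya \cite{Shakya}, who posed \eqref{cost}--\eqref{adm} in a nonconvex polygon and gave the bound $h^{2s}k^{-1/2}+k^{1/2}+h^s$ for $\frac12<s<\beta$. These bounds use only the total variation of the measure.

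For more regular sources, the influence of the corner is well understood. On quasi-uniform meshes it lowers the $L^2$ order from $2$ to $2\beta$. We refer to Wahlbin \cite{Wahlbin} for the sharpness of this pollution effect in the elliptic case, and to Chatzipantelidis, Lazarov, Thom\'ee and Wahlbin \cite{CLTW} for the parabolic error analysis. Remedies include graded meshes \cite{BKP,CLTW} and energy corrections \cite{SW}. Corner singularities under stochastic forcing are described in \cite{Lindner}.

Between a point mass and Lebesgue measure lie many other measures, such as Cantor measures, and one may ask for which of them the corner limits the accuracy. We have not found this question in the literature. We answer it by computing the error for every measure. Let $\mu=|\tau|$, and let $\Ec(\mu)$ be the largest $L^2(\OT)$ error for \eqref{state} with $u=0$ over all amplitudes with $\max_t\|\sigma(t)\|_{L^2(\Omega)}\le1$. Theorem \ref{main} states that
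\begin{equation}\label{law}
\Ec(\mu)^2\asymp\int\Mc_k\,d\mu+\int_0^T\mu([t-h^2,t])^2\,dt+\delta_h^4\int\sup_{r\ge h^2}\frac{\mu_h([t-r,t+r])}{r^{\alpha}}\,d\mu_h(t).
\end{equation}
Here $\Mc_k$ is an explicit maximal function associated with the time partition, $\delta_h$ is the energy error in the best approximation of the corner singularity, and $\mu_h$ is the restriction of $\mu$ to $[0,T-h^2]$. The mesh is fixed in time, shape-regular and sufficiently fine. The time steps are arbitrary, and the constants do not depend on $\mu$. By Theorem \ref{control}, the error of the optimal state is equivalent to the error caused by $\sigma\tau$, up to an additive term $h^2+\delta_h^2+k$.

Suppose that $\mu$ vanishes near $T$ and that $(\mu\times\mu)\{|s-t|\le r\}\asymp r^D$ for small $r$, so that $D$ is the correlation dimension of $\mu$. On quasi-uniform meshes, \eqref{law} gives the spatial order $1+D$ if $D<\alpha$, and $2\beta$ if $D>\alpha$. For the L-shaped domain the threshold is $D=\frac13$. At the threshold, the dimension no longer determines the rate: a Cantor measure gives $h^{2\beta}$, whereas a Bernoulli measure gives $h^{2\beta}|\log h|^{1/2}$. The formula also shows how much grading such a measure needs, and how to choose the time steps.

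The main difficulty is that the amplitude can excite different spatial scales at different times. Adding the worst errors of all scales overestimates the error, and keeping one scale underestimates it. The maximal functions select the worst scale separately for each time. Our tools have familiar origins: the resolvent method of Fujita and Mizutani \cite{FM}, the link between Fourier averages of a measure and its local masses \cite{Strichartz}, reconstruction in time as in \cite{NSV}, Muckenhoupt's form of Hardy's inequality \cite{Muck}, and level sets of maximal functions as used by Sawyer \cite{Sawyer}. For the control we use the supercloseness idea of Meyer and R\"osch \cite{MR}.

Section 2 collects the facts we need on the continuous problem, and Section 3 introduces the scheme and the quantities in \eqref{law}. Upper and lower bounds are proved in Sections 4 and 5. Section 6 transfers them to the control problem. Section 7 works out convergence orders and examples.

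\section{Notation and regularity}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, complexified when necessary, and add the subscript $\OT$ for those of $L^2(\OT)$. Operator norms are also denoted by $\|\cdot\|$. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. In Sections 2--5, the constants $C,c>0$ depend only on $\Omega$, $T$ and the shape regularity of the mesh. Measures on $[0,T]$ are extended by zero.

Let $A=-\Delta$ be the Dirichlet Laplacian, with domain $D(A)$ and least eigenvalue $\lambda_1$. The solution of \eqref{state} is $y=z+Su$, where
\[
z(t)=\int_{[0,t]}e^{-(t-s)A}\sigma(s)\,d\tau(s),\qquad (Su)(t)=\int_0^te^{-(t-s)A}u(s)\,ds.
\]
The operator $S$ and its $L^2(\OT)$ adjoint $S^*$ are bounded from $L^2(\OT)$ to $H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(A))$. The strictly convex problem \eqref{cost}--\eqref{adm} has a unique solution, characterized by
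\begin{equation}\label{opt}
u=P(-\phi/\Lambda),\qquad\phi=S^*(y-y_d),\qquad P(x):=\min\{u_b,\max\{u_a,x\}\}.
\end{equation}

We place the corner at the origin and fix $R_0$ such that $\Omega\cap B(0,R_0)$ is the sector $0<|x|<R_0$, $0<\theta<\omega$. Fix a smooth function $\zeta$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, and set
\[
\psi_R(x)=\zeta(|x|/R)\,|x|^\beta\sin\beta\theta\quad(0<R\le R_0),\qquad\psi=\psi_{R_0}.
\]
These functions lie in $D(A)$. The following decomposition is classical; see \cite[Chapter 2]{Grisvard}.

\begin{proposition}\label{gris}
Every $w\in D(A)$ has a unique representation $w=w_0+\kappa(w)\psi$ with $w_0\in H^2(\Omega)\cap H_0^1(\Omega)$ and a scalar $\kappa(w)$, and $\|w_0\|_{H^2(\Omega)}+|\kappa(w)|\lesssim\|Aw\|$.
\end{proposition}

In particular, $D(A)$ embeds in $L^\infty(\Omega)\cap W^{2,1}(\Omega)$. We also need a multiplicative bound for $\kappa$.

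\begin{lemma}\label{kappa}
For $w\in D(A)$, we have $|\kappa(w)|\lesssim\|w\|^{(1-\beta)/2}\|Aw\|^{(1+\beta)/2}$.
\end{lemma}

\begin{proof}
For $0<\rho\le1$, the function $\tilde w(x)=\zeta(|x|/R_0)w(\rho x)$ belongs to $D(A)$, and $\kappa(\tilde w)=\rho^\beta\kappa(w)$. Hence
\[
\rho^\beta|\kappa(w)|\lesssim\|A\tilde w\|\lesssim\rho\|Aw\|+\|\nabla w\|+\rho^{-1}\|w\|.
\]
Use $\|\nabla w\|^2\le\|w\|\|Aw\|$ and take $\rho^2=\lambda_1\|w\|/\|Aw\|\le1$.
\end{proof}

\section{Finite element discretization}

Let $\mathcal T_h$ be a conforming, shape-regular triangulation of $\Omega$ with largest diameter $h$. It need not be quasi-uniform. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, $P_h$ the $L^2$-projection onto $V_h$, and $A_h$ the operator on $V_h$ with $(A_hv,\chi)=(\nabla v,\nabla\chi)$. Throughout, $h\le h_0$, where $h_0$ is so small that $h\le\min\{1,R_0\}$, $h^2<T$, and the least eigenvalue of $A_h$ is at most $2\lambda_1$. Put
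\[
d_h(w)=\inf_{\chi\in V_h}\|\nabla(w-\chi)\|,\qquad\delta_h=d_h(\psi).
\]

\begin{lemma}\label{mesh}
\textup{(a)} For $w\in D(A)$, we have $\big|d_h(w)-\delta_h|\kappa(w)|\big|\lesssim h\|Aw\|$, and there is $\chi\in V_h$ with $h^{-1}\|w-\chi\|+\|\nabla(w-\chi)\|\lesssim d_h(w)$.

\textup{(b)} If $h_*$ is the diameter of a triangle at the origin, then $h_*^\beta\lesssim\delta_h\lesssim h^\beta$.

\textup{(c)} There is $v_0\in H_0^1(\Omega)$ with $\|v_0\|=1$, $P_hv_0=0$ and $\|\nabla v_0\|\lesssim h^{-1}$.
\end{lemma}

\begin{proof}
(a) The functional $d_h$ is a seminorm, and $d_h(w_0)\lesssim h\|Aw\|$ by Proposition \ref{gris}. For $\chi$, take the Scott--Zhang interpolant \cite{SZ}. This operator reproduces $V_h$, so its stability and approximation bounds can be applied to $w-\chi'$ for any $\chi'\in V_h$.

(b) With $R=h$, we have $\delta_h\lesssim\|\nabla\psi_R\|+h|\psi-\psi_R|_{H^2(\Omega)}\lesssim h^\beta$. The triangles at the origin cover a sector of radius $\rho=ch_*\le R_0/2$. In this sector, the radial derivative of $\chi\in V_h$ depends only on $\theta$, and that of $\psi$ is $\beta r^{\beta-1}\sin\beta\theta$. The lower bound follows from $\inf_a\int_0^\rho(r^{\beta-1}-a)^2r\,dr\asymp\rho^{2\beta}$.

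(c) Take a nonzero test function on the reference triangle that is orthogonal to all affine functions. Map it to a triangle of diameter $h$ and normalize it.
\end{proof}

Let $0=t_0<\dots<t_N=T$ be any partition. Set $I_1=[0,t_1]$, $I_n=(t_{n-1},t_n]$ for $n\ge2$, and
\[
k_n=t_n-t_{n-1},\qquad k=\max_nk_n,\qquad\ell_{nm}=t_m-t_{n-1}\quad(n\le m).
\]
The spatially discrete approximation $z_h$ of $z$ is obtained by replacing $e^{-tA}$ with $e^{-tA_h}P_h$. The completely discrete approximation $Z$ takes the value $Z^n\in V_h$ on $I_n$, where
\begin{equation}\label{scheme}
(1+k_nA_h)Z^n=Z^{n-1}+P_h\int_{I_n}\sigma\,d\tau,\qquad Z^0=0.
\end{equation}
Replacing $\sigma\,d\tau$ by $u\,dt$ in these two definitions gives $S_hu$ and $S_{hk}u$.

As in \cite{Shakya}, the discrete control problem minimizes the functional in \eqref{cost} over all $U\in U_{ad}$ that are constant on the cells $K\times I_n$, $K\in\mathcal T_h$, with the state $Y=Z+S_{hk}U$. Let $\Pi$ denote averaging over these cells, and $\Pi_h$ averaging over the triangles. The discrete solution satisfies
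\begin{equation}\label{dopt}
U=P(-\Pi\Phi/\Lambda),\qquad\Phi=S_{hk}^*(Y-y_d).
\end{equation}

With $\mu=|\tau|$, define the worst-case errors
\[
\Ec(\mu)=\sup_\sigma\|z-Z\|_\OT,\qquad\Ec_h(\mu)=\sup_\sigma\|z-z_h\|_\OT,
\]
where $\sigma$ ranges over the unit ball of $C([0,T];L^2(\Omega))$. The suprema are unchanged if all Borel amplitudes with $\|\sigma(t)\|\le1$ are admitted. Indeed, the continuous ones are dense among these in $L^1(\mu;L^2(\Omega))$, and $z(t)$, $z_h(t)$ and $Z(t)$ have norm at most $\int\|\sigma\|\,d\mu$. The sign of $\tau$ can thus be absorbed in $\sigma$, which justifies the notation. In Sections 4 and 5 we take $\tau=\mu$ and allow Borel amplitudes.

Let $\mu_h=\mu|_{[0,T-h^2]}$. We introduce the maximal functions
\begin{align*}
\Mc_k(t)&=\max\Big\{\mu(I_n\cup\dots\cup I_l)\,\frac{k_l^3+\dots+k_m^3}{\ell_{nm}^2}:\ n\le l\le m,\ t\in I_n\cup\dots\cup I_l\Big\},\\
\Mc_h(t)&=\sup_{r\ge h^2}r^{-\alpha}\mu_h([t-r,t+r]),
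\end{align*}
and the nonnegative quantities given by
\begin{equation}\label{thetas}
\Theta_1^2=\int\Mc_k\,d\mu,\qquad\Theta_2^2=\int_0^T\mu([t-h^2,t])^2\,dt,\qquad\Theta_3^2=\delta_h^4\int\Mc_h\,d\mu_h.
\end{equation}
They account for the time stepping, the unresolved spatial scales and the corner, respectively. We put $\Theta=\Theta_1+\Theta_2+\Theta_3$.

\section{A priori error estimates}

This section bounds the temporal and the spatial error from above. We use Hardy's inequality \cite{Muck} in the following form. For finite nonnegative sequences such that $f_n=0$ whenever $g_n=0$, and with the convention $0/0=0$,
\begin{equation}\label{hardy}
\sum_mw_m\Big(\sum_{n\le m}f_n\Big)^2\le4\max_l\Big\{\sum_{n\le l}g_n\sum_{m\ge l}w_m\Big\}\sum_n\frac{f_n^2}{g_n}.
\end{equation}

\begin{lemma}\label{timeup}
If $\|\sigma(t)\|\le1$ for all $t$, then $\|z_h-Z\|_\OT\lesssim\Theta_1$. Moreover, $\|S_h-S_{hk}\|\lesssim k$.
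\end{lemma}

\begin{proof}
\emph{Step 1: a scalar estimate.} Fix an element of an orthonormal eigenbasis of $A_h$, with eigenvalue $\lambda$. Let $x$, $X$ and $a$ be the corresponding coefficients of $z_h$, $Z$ and $\sigma$. Put $d\nu=a\,d\mu$, $b_n=|\nu|(I_n)$ and
\[
\hat X(t)=\nu([0,t])-\lambda\int_0^tX\,ds.
\]
The function $v=x-\hat X$ is Lipschitz, with $v(0)=0$ and $v'=-\lambda(x-X)$. Thus $\int_0^T(x-X)v\,dt\le0$, and so $\|x-X\|_{L^2(0,T)}\le\|\hat X-X\|_{L^2(0,T)}$. By \eqref{scheme}, $\hat X(t_n)=X^n$, whence $\hat X(t)-X^n=\lambda(t_n-t)X^n-\nu((t,t_n])$ on $I_n$. Therefore
\begin{equation}\label{scalar}
\|x-X\|_{L^2(0,T)}^2\le2\sum_nk_nb_n^2+\sum_mk_m^3(\lambda X^m)^2.
\end{equation}
Testing the scalar scheme with $\lambda X^n$ gives $\sum k_n(\lambda X^n)^2\le\sum b_n^2/k_n$. If $d\nu=a\,dt$ with $a\in L^2(0,T)$, the right side of \eqref{scalar} is consequently at most $3k^2\|a\|_{L^2(0,T)}^2$. Summation over the basis proves the second assertion.

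Let $M_n$ be the value of $\Mc_k$ on $I_n$, and put $g_n=\mu(I_n)/M_n$. Since $M_n\ge k_n\mu(I_n)$,
\[
\sum_nk_nb_n^2\le\sum_n\frac{b_n^2}{g_n}\le\int a^2\Mc_k\,d\mu.
\]
The first assertion will follow by summation over the basis once we show that, uniformly in $\lambda$,
\begin{equation}\label{goal}
\sum_mk_m^3(\lambda X^m)^2\lesssim\sum_n\frac{b_n^2}{g_n}.
\end{equation}

\emph{Step 2: separation of time scales.} We have $|X^m|\le\sum_{n\le m}R_{nm}b_n$, where
\[
R_{nm}=\prod_{l=n}^m(1+k_l\lambda)^{-1}\le(1+\lambda\ell_{nm})^{-1}.
\]
Put $c_{nm}=\lambda\ell_{nm}R_{nm}$ and $r_p=2^p/\lambda$ for $p\in\mathbb Z$. We say that $(n,m)$ has level $p$ if $r_p/2<\ell_{nm}\le r_p$. Let $c_m(p)$ be the largest $c_{nm}$ of level $p$ with $m$ fixed, and $c_n'(p)$ the largest with $n$ fixed, an empty maximum being zero. We claim that
\begin{equation}\label{eight}
\sum_pc_m(p)\le8,\qquad\sum_pc_n'(p)\le8.
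\end{equation}
Fix $m$, and let $p_1<p_2<\cdots$ be the positive levels that occur. The levels $p\le0$ contribute at most $2$, and so do $p_1$ and $p_2$ together. If $(n,m)$ has level $p_i$ with $i\ge3$, choose $(n',m)$ of level $p_{i-2}\ge i-2$. Then $\ell_{n'm}<\ell_{nm}/2$, so $n'>n$ and
\[
c_{nm}=\lambda\ell_{nm}R_{n,n'-1}R_{n'm}\le\frac2{\lambda\ell_{n'm}}\le2^{4-i}.
\]
This proves the first bound in \eqref{eight}. The second follows by reversing the order of the steps.

At level $p$ we have $\lambda R_{nm}\le2r_p^{-1}c_m(p)^{1/2}c_n'(p)^{1/2}$. The Cauchy--Schwarz inequality in $p$ gives
\begin{equation}\label{levels}
(\lambda X^m)^2\le32\sum_pr_p^{-2}\Big(\sum_{n\le m,\ \ell_{nm}\le r_p}c_n'(p)^{1/2}b_n\Big)^2.
\end{equation}

\emph{Step 3: one scale.} Fix $p$, write $r=r_p$, and consider the windows $[qr,(q+2)r]$, $q\in\mathbb Z$. Every interval $[t_m-r,t_m]$ lies in some window, and every $I_n$ lies in at most two. Let $I_{n_0},\dots,I_{n_1}$ be the intervals contained in a given window. For $n_0\le n\le l\le n_1$,
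\[
M_n\ge\mu(I_{n_0}\cup\dots\cup I_l)\,\frac{k_l^3+\dots+k_{n_1}^3}{4r^2},
\qquad\text{and hence}\qquad
\sum_{n=n_0}^lg_n\sum_{m=l}^{n_1}\frac{k_m^3}{r^2}\le4.
\]
Applying \eqref{hardy} in each window and adding, we obtain
\[
\sum_m\frac{k_m^3}{r^2}\Big(\sum_{n\le m,\ \ell_{nm}\le r}c_n'(p)^{1/2}b_n\Big)^2\le32\sum_nc_n'(p)\frac{b_n^2}{g_n}.
\]
Summation over $p$, with \eqref{levels} and \eqref{eight}, proves \eqref{goal}.
\end{proof}

For the spatial error, define
\[
E(t)=e^{-tA}-e^{-tA_h}P_h,\qquad G(\lambda)=(\lambda+A)^{-1}-(\lambda+A_h)^{-1}P_h.
\]
Let $\Ps_j$ be the spectral projection of $A$ for $[2^j,2^{j+1})$, $j\in\mathbb Z$, and let $\vartheta(x)=x^{(1+\beta)/2}/(1+x)$. Then $\vartheta(2x)\asymp\vartheta(x)$ and $\sum_j\vartheta(2^jx)\lesssim1$ for $x>0$. The second estimate below expresses that, at temporal frequency $|\lambda|$, the corner responds mainly to eigenvalues of size $|\lambda|$.

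\begin{lemma}\label{resolvent}
Let $\lambda\ne0$ with $|\arg\lambda|\le3\pi/4$. Then
\begin{equation}\label{G1}
\|G(\lambda)\|\lesssim\min\big\{|\lambda|^{-1},\ h^2+\delta_h^2(1+|\lambda|)^{\beta-1}\big\}.
\end{equation}
If $|\lambda|\le h^{-2}$ and $b=\delta_h|\lambda|^{(\beta-1)/2}$, then for $f\in L^2(\Omega)$,
\begin{equation}\label{G2}
\|G(\lambda)f\|^2\lesssim(h^2+b^2)\sum_j\big(h^2+b^2\vartheta(2^j/|\lambda|)\big)\|\Ps_jf\|^2.
\end{equation}
Furthermore,
\begin{equation}\label{G3}
\|E(t)\|\lesssim h^2t^{-1}+\delta_h^2t^{-\beta}\quad(t>0),\qquad\|S-S_h\|\lesssim h^2+\delta_h^2.
\end{equation}
\end{lemma}

\begin{proof}
The spectral theorem gives $\|G(\lambda)\|\lesssim|\lambda|^{-1}$, which implies \eqref{G1} for $|\lambda|>h^{-2}$. Let $|\lambda|\le h^{-2}$. The form $a_\lambda(w,v)=\lambda(w,v)+(\nabla w,\nabla v)$ satisfies $|a_\lambda(v,v)|\gtrsim|\lambda|\|v\|^2+\|\nabla v\|^2$. Put $w=(\lambda+A)^{-1}f$ and $v=(\bar\lambda+A)^{-1}g$ with $\|g\|=1$. By Galerkin orthogonality, $(G(\lambda)f,g)=a_\lambda(G(\lambda)f,v-\chi)$ for all $\chi\in V_h$. C\'ea's lemma and Lemma \ref{mesh}(a) then give
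\[
|(G(\lambda)f,g)|\lesssim d_h(w)d_h(v)\lesssim\big(h\|f\|+\delta_h|\kappa(w)|\big)\big(h+\delta_h|\kappa(v)|\big).
\]
By Lemma \ref{kappa}, $|\kappa(v)|\lesssim(1+|\lambda|)^{(\beta-1)/2}$. The same bound, multiplied by $\|f\|$, holds for $w$, and \eqref{G1} follows. Applying Lemma \ref{kappa} to each $\Ps_jw$ instead, we find
\[
|\kappa(w)|\lesssim\sum_j\frac{2^{j(1+\beta)/2}}{|\lambda|+2^j}\|\Ps_jf\|=|\lambda|^{(\beta-1)/2}\sum_j\vartheta(2^j/|\lambda|)\|\Ps_jf\|.
\]
The Cauchy--Schwarz inequality yields \eqref{G2}. Finally, insert \eqref{G1} in $E(t)=(2\pi\ii)^{-1}\int e^{\lambda t}G(\lambda)\,d\lambda$, taken along the rays $\arg\lambda=\pm3\pi/4$, to obtain the first part of \eqref{G3}. The second part follows from \eqref{G1} on the imaginary axis and Plancherel's theorem.
\end{proof}

\begin{lemma}\label{spaceup}
We have $\Ec_h(\mu)\lesssim\Theta_2+\Theta_3$.
\end{lemma}

\begin{proof}
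Let $\|\sigma(t)\|\le1$. At time $t\le T$, the measure $\mu-\mu_h$ causes an error of norm at most $2\mu([t-h^2,t])$, so it contributes at most $2\Theta_2$. By Plancherel's theorem, the squared error caused by $\mu_h$ is at most
\[
\int_{\mathbb R}\|G(\ii\xi)F(\xi)\|^2\,d\xi,\qquad F(\xi)=\int e^{-\ii\xi s}\sigma(s)\,d\mu_h(s).
\]
Let $\Ps$ be the identity or one of the $\Ps_j$. The Fourier transform of $\sin^2(r\xi/2)/(r\xi/2)^2$ is $2\pi r^{-1}(1-|s|/r)_+$. Hence
\begin{equation}\label{fejer}
\begin{aligned}
\int_{|\xi|\le1/r}\|\Ps F\|^2\,d\xi&\lesssim\frac1r\iint\Big(1-\frac{|s-s'|}r\Big)_+\|\Ps\sigma(s)\|\|\Ps\sigma(s')\|\,d\mu_h(s)\,d\mu_h(s')\\
&\le\frac1r\int\|\Ps\sigma(s)\|^2\mu_h([s-r,s+r])\,d\mu_h(s).
\end{aligned}
\end{equation}
Moreover,
\begin{equation}\label{tent}
\iint(h^2-|s-s'|)_+\,d\mu_h(s)\,d\mu_h(s')=\int_0^T\mu_h([t-h^2,t])^2\,dt\le\Theta_2^2.
\end{equation}
The first line of \eqref{fejer} therefore implies
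\begin{equation}\label{high}
\int_{|\xi|\le1/r}\|F\|^2\,d\xi\lesssim\frac{\Theta_2^2}{rh^2}\qquad(0<r\le h^2).
\end{equation}

Put $r_i=2^ih^2$, and divide the $\xi$-axis into the shells $1/(2r_i)<|\xi|\le1/r_i$, $i\in\mathbb Z$. By \eqref{G1} and \eqref{high}, the shells with $i<0$ contribute at most $C\sum_{i<0}r_ih^{-2}\Theta_2^2\lesssim\Theta_2^2$.

For $i\ge0$, put $b_i=\delta_hr_i^{(1-\beta)/2}$. Distinguishing the cases $b_i\le h$ and $b_i>h$ in \eqref{G2}, we obtain on the $i$th shell
\[
\|G(\ii\xi)F\|^2\lesssim h^4\|F\|^2+b_i^4\sum_jw_{ij}\|\Ps_jF\|^2,\qquad w_{ij}=\vartheta(2^jr_i)+\frac{h^2}{b_i^2}\mathbf 1_{\{b_i>h\}}.
\]
Since $b_i$ grows geometrically, $\sum_iw_{ij}\lesssim1$ uniformly in $j$. By \eqref{high} with $r=h^2$, the terms $h^4\|F\|^2$ contribute at most $C\Theta_2^2$ in total. For the remaining terms, we use \eqref{fejer} and $b_i^4/r_i=\delta_h^4r_i^{-\alpha}$. Up to a constant, they contribute at most
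\[
\delta_h^4\int\sum_j\|\Ps_j\sigma(s)\|^2\sum_{i\ge0}w_{ij}\,r_i^{-\alpha}\mu_h([s-r_i,s+r_i])\,d\mu_h(s)\lesssim\delta_h^4\int\|\sigma\|^2\Mc_h\,d\mu_h\le\Theta_3^2.\qedhere
\]
\end{proof}

\section{Lower error estimates}

We now show that each of the three quantities is needed. The first lemma turns lower bounds on single intervals into a lower bound by a maximal function.

\begin{lemma}\label{super}
Let $\Fc$ be $\Ec$ or $\Ec_h$. Consider a finite family of intervals $Q$ with weights $W(Q)>0$. Assume that $\Fc(\mu|_B)^2\ge W(Q)\mu(B)^2$ for every $Q$ and every Borel set $B\subset Q$. Then
\[
16\,\Fc(\mu)^2\ge\int H\,d\mu,\qquad H(t):=\max_QW(Q)\mu(Q)\mathbf 1_Q(t).
\]
\end{lemma}

\begin{proof}
Let $B_i$ be finitely many disjoint Borel sets. If the amplitudes $\sigma_i$ are admissible, so is $\sum_i\pm\mathbf 1_{B_i}\sigma_i$. Averaging the squared error over all signs gives
\begin{equation}\label{add}
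\Fc(\mu)^2\ge\sum_i\Fc(\mu|_{B_i})^2.
\end{equation}
For $l\in\mathbb Z$, the set $\{H>2^l\}$ is the union of the intervals with $W(Q)\mu(Q)>2^l$. Choose among them a minimal subfamily $(Q_{li})_i$ with the same union. No point belongs to more than two of its members. Divide $\{2^l<H\le2^{l+1}\}$ into disjoint Borel sets $B_{li}\subset Q_{li}$. Only finitely many of these are nonempty. With $X=\int H\,d\mu$, we have
\[
X\le2\sum_{l,i}2^l\mu(B_{li}),\qquad\sum_{l,i}2^l\mu(Q_{li})\le2\sum_l2^l\mu\{H>2^l\}\le4X.
\]
The Cauchy--Schwarz inequality, the hypothesis and \eqref{add} yield
\[
\frac{X^2}4\le4X\sum_{l,i}\frac{2^l\mu(B_{li})^2}{\mu(Q_{li})}\le4X\sum_{l,i}W(Q_{li})\mu(B_{li})^2\le4X\Fc(\mu)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{timelow}
We have $\Ec(\mu)\gtrsim\Theta_1$.
\end{lemma}

\begin{proof}
Let $n\le l\le m$ and $\ell=\ell_{nm}$, and let $\nu$ be a positive measure concentrated on $Q=I_n\cup\dots\cup I_l$. By Lemma \ref{super}, it suffices to prove
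\begin{equation}\label{block1}
\Ec(\nu)^2\gtrsim\nu(Q)^2\ell^{-2}(k_l^3+\dots+k_m^3).
\end{equation}
By Weyl's law, the ratios of consecutive eigenvalues of $A$ are bounded. As $\ell\le T$, there is a normalized eigenfunction $v$ whose eigenvalue satisfies $1\le\lambda\ell\le C$. For $a\in I_l$, take $\sigma=\mathbf 1_{[0,a]}v$. On $(a,t_m)$, the derivative of
\[
(z(t),v)=\int_{[0,a]}e^{-\lambda(t-s)}\,d\nu(s)
\]
is at most $-c\,\nu([0,a])/\ell$. A function with derivative at most $-q\le0$ on an interval of length $\rho$ has squared $L^2$ distance at least $q^2\rho^3/12$ from the constants. Since $Z$ is piecewise constant,
\begin{equation}\label{slope}
\Ec(\nu)^2\gtrsim\nu([0,a])^2\ell^{-2}\big((t_l-a)^3+k_{l+1}^3+\dots+k_m^3\big).
\end{equation}
The choice $a=t_l$ gives all terms of \eqref{block1} except the one with $k_l^3$.

Now let $a$ be the midpoint of $I_l$. If $\nu([0,a])\ge\nu(Q)/2$, then \eqref{slope} gives the missing term. Otherwise, take $\sigma=\mathbf 1_{(a,t_l]}v_h$, where $v_h$ is a normalized first eigenfunction of $A_h$. On the first half of $I_l$, we then have $z=0$ and $\|Z\|\ge\frac12\nu(Q)/(1+2\lambda_1T)$. Thus $\Ec(\nu)^2\gtrsim k_l\nu(Q)^2\ge\ell^{-2}k_l^3\nu(Q)^2$.
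\end{proof}

\begin{lemma}\label{spacelow}
We have $\Ec_h(\mu)\gtrsim\Theta_2+\Theta_3$.
\end{lemma}

\begin{proof}
Take $\sigma\equiv v_0$ from Lemma \ref{mesh}(c), so that $z_h=0$. Jensen's inequality for the spectral measure gives $(e^{-tA}v_0,v_0)\ge\exp(-t\|\nabla v_0\|^2)$. Hence $(z(t),v_0)\gtrsim\mu([t-h^2,t])$, and $\Ec_h(\mu)\gtrsim\Theta_2$. The bound by $\Theta_3$ takes three steps.

\emph{Step 1: the resolvent.} Let $h^2\le r\le T$ and $\lambda=L/r$, where $L\ge\max\{1,T/R_0^2\}$ will be fixed below. Until then, all constants are independent of $L$. Put $w=\psi_R$ with $R=\lambda^{-1/2}\le R_0$, and $f=(\lambda+A)w$. Then $\kappa(w)=1$, and scaling gives $\|Aw\|\le\|f\|\lesssim\lambda^{(1-\beta)/2}$. By Galerkin orthogonality,
\[
(G(\lambda)f,f)=a_\lambda(G(\lambda)f,G(\lambda)f)\ge d_h(w)^2.
\]
Lemma \ref{mesh}(a) now shows that $\delta_h^2\lambda^{\beta-1}\lesssim\|G(\lambda)\|+h^2$. By Jensen's inequality again,
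\[
\|G(\lambda)\|\ge((\lambda+A)^{-1}v_0,v_0)\ge(\lambda+\|\nabla v_0\|^2)^{-1}\gtrsim h^2/L.
\]
Combining these estimates, we obtain
\begin{equation}\label{Glow}
h^2+\delta_h^2r^{1-\beta}\lesssim L^2\|G(\lambda)\|.
\end{equation}
Together with \eqref{G3}, this gives
\[
\int_r^\infty e^{-\lambda t}\|E(t)\|\,dt\lesssim e^{-L}(h^2+\delta_h^2r^{1-\beta})\lesssim L^2e^{-L}\|G(\lambda)\|.
\]
We fix $L$, independently of $h$ and $r$, so large that the integral is at most $\frac14\|G(\lambda)\|$.

\emph{Step 2: an interval away from $T$.} Let $\nu$ be a positive measure concentrated on $[a,a+r]\cap[0,T-r]$, where $0\le a\le T$. Choose $\sigma\equiv v$ with $\|v\|=1$ and $\|G(\lambda)v\|\ge\frac12\|G(\lambda)\|$. By Fubini's theorem,
\[
\int_a^Te^{-\lambda(t-a)}(z-z_h)(t)\,dt=\int e^{-\lambda(s-a)}\Big\{G(\lambda)v-\int_{T-s}^\infty e^{-\lambda t}E(t)v\,dt\Big\}\,d\nu(s).
\]
The left side has norm at most $\lambda^{-1/2}\|z-z_h\|_\OT$. By the choice of $L$, the right side has norm at least
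\[
\tfrac14\|G(\lambda)\|\int e^{-\lambda(s-a)}\,d\nu(s)\ge\tfrac14e^{-L}\|G(\lambda)\|\,\nu([0,T]).
\]
Thus \eqref{Glow} implies
\begin{equation}\label{block2}
\Ec_h(\nu)\gtrsim\delta_h^2r^{-\alpha/2}\nu([0,T]).
\end{equation}

\emph{Step 3: all intervals.} Let $Q$ be an interval of length $r=2^ph^2$, with $p\ge0$ an integer, and let $\nu$ be concentrated on $Q\cap[0,T-h^2]$. Divide this set into the part $B_0$ where $T-s\ge r$ and the parts $B_i$, $1\le i\le p$, where $2^{-i}r\le T-s<2^{1-i}r$. Step 2 applies to each nonzero $\nu|_{B_i}$, with $2^{-i}r$ in place of $r$. By \eqref{add},
\[
\delta_h^2r^{-\alpha/2}\nu(B_i)\lesssim2^{-i\alpha/2}\Ec_h(\nu).
\]
Summing over $i$ shows that \eqref{block2} holds for $\nu$ as well.

We may therefore apply Lemma \ref{super} to $\mu_h$, with $W(Q)=c\,\delta_h^4|Q|^{-\alpha}$, and to those intervals $Q=[qr/2,qr/2+r]$, $q\in\mathbb Z$, $r=2^ph^2\le8T$, that meet $[0,T]$. For $t\in[0,T]$, only radii $\rho\le T$ matter in $\Mc_h(t)$, and $[t-\rho,t+\rho]$ lies in one of these intervals with $4\rho\le r<8\rho$. Hence $\delta_h^4\Mc_h\lesssim H$ on $[0,T]$, and $\Theta_3\lesssim\Ec_h(\mu_h)\le\Ec_h(\mu)$.
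\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\tau$ be any finite real Borel measure on $[0,T]$, and let $\mu=|\tau|$. For every shape-regular triangulation with $h\le h_0$ and every time partition,
\[
\Ec(\mu)\asymp\Theta_1+\Theta_2+\Theta_3,\qquad\Ec_h(\mu)\asymp\Theta_2+\Theta_3,
\]
with $\Theta_1,\Theta_2,\Theta_3$ as in \eqref{thetas}. The constants depend only on $\Omega$, $T$ and the shape regularity.
\end{theorem}

\begin{proof}
The second equivalence combines Lemmas \ref{spaceup} and \ref{spacelow}. By Lemma \ref{timeup}, $|\Ec(\mu)-\Ec_h(\mu)|\lesssim\Theta_1$. This gives $\Ec(\mu)\lesssim\Theta$ and $\Theta\lesssim\Ec(\mu)+\Theta_1$. Lemma \ref{timelow} completes the proof.
\end{proof}

\begin{remark}\label{crude}
Let $\mu$ be a probability measure. The crude bounds $\Mc_k\le k$, $\Theta_2\le h$, $\Mc_h\le h^{-2\alpha}$ and $\delta_h\lesssim h^\beta$ give $\Theta_1\le k^{1/2}$ and $\Theta_2+\Theta_3\lesssim h$. Thus the order $h+k^{1/2}$ known from convex domains persists, and the corner can be seen only by looking at the individual measure.
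\end{remark}

\section{Error estimates for the control problem}

Piecewise constant controls approximate $u$ only to first order, which would hide the rates above. The next lemma shows that their effect on the state is smaller. Its proof uses the bound on second derivatives of a positive part studied by Savar\'e \cite{Savare}.

\begin{lemma}\label{comm}
For $f,\eta\in D(A)$, we have $|(P(f)-P(\Pi_hf),\eta)|\lesssim h^2\|Af\|\|A\eta\|$.
\end{lemma}

\begin{proof}
The inner product equals
\[
(P(f)-\Pi_hP(f),\eta-\Pi_h\eta)+(\Pi_hP(f)-P(\Pi_hf),\eta).
\]
The first term is bounded by $Ch^2\|\nabla f\|\|\nabla\eta\|$. For the second, we use $\|\eta\|_{L^\infty(\Omega)}\lesssim\|A\eta\|$ and $P(x)=u_a+(x-u_a)_+-(x-u_b)_+$. For $g=f-a$ with $a\in\mathbb R$, and $g_\pm=\max\{\pm g,0\}$, we have
\begin{equation}\label{minsum}
\|\Pi_hg_+-(\Pi_hg)_+\|_{L^1(\Omega)}=\sum_K\min\big\{\|g_+\|_{L^1(K)},\|g_-\|_{L^1(K)}\big\}.
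\end{equation}
It remains to bound this sum by $Ch^2\|Af\|$.

Let $F$ be smooth and convex, with $|F'|\le1$ and $F''$ bounded. Then
\[
\nabla^2F(f)=F'(f)\nabla^2f+F''(f)\nabla f\otimes\nabla f,\qquad\int_\Omega F''(f)|\nabla f|^2\,dx=(Af,F'(f)-F'(0)).
\]
Hence $\|\nabla^2F(f)\|_{L^1(\Omega)}\lesssim\|Af\|$. Apply the Bramble--Hilbert lemma on each triangle and let $F$ tend uniformly to $(\,\cdot-a)_\pm$. If $p_\pm$ are best affine approximations to $g_\pm$ in $L^1(K)$, we obtain
\[
\sum_Ke_K\lesssim h^2\|Af\|,\qquad e_K:=\|g_+-p_+\|_{L^1(K)}+\|g_--p_-\|_{L^1(K)}.
\]
Since $\min\{g_+,g_-\}=0$, we have $\int_K\min\{|p_+|,|p_-|\}\,dx\le e_K$.

Every affine $p$ satisfies $|p|\ge c\max_K|p|$ on at least three quarters of $K$. Indeed, on the reference triangle and with $\max|p|=1$, either $|p|\ge\frac12$ everywhere or $|\nabla p|\gtrsim1$. In the latter case, $\{|p|<c\}$ lies in a strip of width $O(c)$. The inequality thus holds for both $p_+$ and $p_-$ on at least half of $K$, and $\min_\pm\|p_\pm\|_{L^1(K)}\lesssim e_K$. Each term in \eqref{minsum} is therefore at most $Ce_K$.
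\end{proof}

\begin{theorem}\label{control}
Let $y$ and $Y$ be the continuous and discrete optimal states, and put $\varepsilon=h^2+\delta_h^2+k$. Under the assumptions of Theorem \ref{main},
\begin{equation}\label{transfer}
\|y-Y\|_\OT+\varepsilon\asymp\|z-Z\|_\OT+\varepsilon.
\end{equation}
Here the constants also depend on $\Lambda$, $u_a$, $u_b$ and an upper bound for $\|y_d\|_\OT+\int\|\sigma\|\,d\mu$. In particular, for fixed $y_d$ and $\tau$,
\[
\sup_{\max_t\|\sigma(t)\|\le1}\|y-Y\|_\OT+\varepsilon\asymp\Theta+\varepsilon.
\]
If $u_a\le0\le u_b$ and $y_d=z$, then \eqref{transfer} holds without $\varepsilon$.
\end{theorem}

\begin{proof}
By Lemma \ref{timeup} and \eqref{G3}, $\|S-S_{hk}\|\lesssim\varepsilon$. The function $f=-\phi/\Lambda$ is bounded in $H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(A))$, and $u=P(f)$ by \eqref{opt}. Define the auxiliary discrete control $\tilde u=P(\Pi f)$. Then $\|\tilde u-P(\Pi_hf)\|_\OT\lesssim k$. Applying Lemma \ref{comm} at each time with $\eta=S^*v$, $\|v\|_\OT=1$, gives $\|S(u-P(\Pi_hf))\|_\OT\lesssim h^2$. Hence
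\begin{equation}\label{split}
y-Y=(z-Z)+\varrho+S_{hk}(\tilde u-U),\qquad\varrho:=Su-S_{hk}\tilde u,\qquad\|\varrho\|_\OT\lesssim\varepsilon.
\end{equation}
The definition of $\tilde u$ and \eqref{dopt} imply
\[
(\Lambda\tilde u+\phi,U-\tilde u)_\OT\ge0,\qquad(\Lambda U+\Phi,\tilde u-U)_\OT\ge0.
\]
We add these inequalities and insert $\Phi-\phi=\varrho'-S_{hk}^*(y-Y)$, where $\varrho'=(S_{hk}-S)^*(y-y_d)$ has norm at most $C\varepsilon$. This gives
\begin{equation}\label{mono}
\Lambda\|\tilde u-U\|_\OT^2\le(\varrho',\tilde u-U)_\OT-(y-Y,S_{hk}(\tilde u-U))_\OT.
\end{equation}
It follows that $\|\tilde u-U\|_\OT\lesssim\varepsilon+\|y-Y\|_\OT$, and then \eqref{split} yields $\|z-Z\|_\OT\lesssim\varepsilon+\|y-Y\|_\OT$. Conversely, substituting \eqref{split} in \eqref{mono}, we find
\[
\Lambda\|\tilde u-U\|_\OT^2+\|y-Y\|_\OT^2\le(\varrho',\tilde u-U)_\OT+(y-Y,z-Z+\varrho)_\OT.
\]
Young's inequality completes the proof of \eqref{transfer}, and Theorem \ref{main} gives the second assertion. If $u_a\le0\le u_b$ and $y_d=z$, then $u=\phi=\tilde u=0$, so that $\varrho=\varrho'=0$.
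\end{proof}

\section{Convergence orders and examples}

In this section we evaluate the error formula in concrete cases. We assume that $\mu$ is a probability measure. Except in Corollary \ref{steps}, we also assume that it is supported in $[0,T_0]$, where $T_0<T$, and that $h^2\le T-T_0$. Constants may now depend on those in the hypotheses.

The correlation integral of $\mu$ is $\Cc(r)=\int\mu([t-r,t+r])\,d\mu(t)$. Since $\mu_h=\mu$, the identity in \eqref{tent} and the definition of $\Mc_h$ give
\begin{gather}
\tfrac12h^2\Cc(h^2/2)\le\Theta_2^2\le h^2\Cc(h^2),\label{c2}\\
\sup_{r\ge h^2}r^{-\alpha}\Cc(r)\le\int\Mc_h\,d\mu\le\sum_{i\ge0}(2^ih^2)^{-\alpha}\Cc(2^{i+1}h^2).\label{c3}
\end{gather}
A family of meshes has grading $\gamma\ge1$ if $\operatorname{diam}K\asymp h\,(h^\gamma+\operatorname{dist}(0,K))^{1-1/\gamma}$. The case $\gamma=1$ is that of quasi-uniform meshes.

\begin{corollary}\label{dimension}
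Suppose that $\Cc(r)\asymp r^D$ for $0<r\le T$, where $D\in[0,1]$ and $D\ne\alpha$. On quasi-uniform time partitions and meshes with grading $1\le\gamma<1/\beta$,
\[
\Ec(\mu)\asymp k^{(1+D)/2}+h^{1+D}+h^{2\gamma\beta}.
\]
\end{corollary}

\begin{proof}
On $I_j$, we have
\[
k\mu(I_j)\lesssim\Mc_k\lesssim k\max_{n\le j\le m}\frac{\mu(I_n)+\dots+\mu(I_m)}{m-n+1}.
\]
The Hardy--Littlewood maximal operator is bounded on $\ell^2$, so $\Theta_1^2\asymp k\sum_j\mu(I_j)^2\asymp k\Cc(k)\asymp k^{1+D}$. By \eqref{c2}, $\Theta_2\asymp h^{1+D}$.

Next, $h_*\asymp h^\gamma$, and elementwise interpolation of $\psi-\psi_R$ with $R=h_*$ gives
\[
\delta_h^2\lesssim h_*^{2\beta}+h^2\int_{h_*/2}^{R_0}r^{2\beta-1-2/\gamma}\,dr\lesssim h^{2\gamma\beta}.
\]
With Lemma \ref{mesh}(b), we conclude that $\delta_h\asymp h^{\gamma\beta}$. If $D>\alpha$, then \eqref{c3} gives $\Theta_3\asymp h^{2\gamma\beta}$. If $D<\alpha$, it gives $\Theta_3\asymp h^{2\gamma\beta+D-\alpha}\le h^{1+D}$, and in this case also $h^{2\gamma\beta}\le h^{1+D}$. Now apply Theorem \ref{main}.
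\end{proof}

\begin{remark}
For $D<\alpha$, grading does not improve the order. For $\alpha<D<1$, the corner limits the order on quasi-uniform meshes, and the least grading that restores $h^{1+D}$ is $\gamma=(1+D)/(2\beta)$. In the setting of Corollary \ref{dimension} we have $\varepsilon\lesssim\Ec(\mu)$, so the optimal state satisfies the same upper bound. If $D<\alpha$, then $\varepsilon=o(\Ec(\mu))$ as $h,k\to0$, and its worst-case error has exactly this order for every fixed target.
\end{remark}

The next criterion makes no assumption on the dimension.

\begin{corollary}\label{iff}
On quasi-uniform meshes, $\Ec_h(\mu)^2\asymp h^{4\beta}\int\Mc_h\,d\mu$. Consequently, $\Ec_h(\mu)=O(h^{2\beta})$ as $h\to0$ if and only if
\[
\int\sup_{r>0}r^{-\alpha}\mu([t-r,t+r])\,d\mu(t)<\infty.
\]
\end{corollary}

\begin{proof}
Here $\delta_h\asymp h^\beta$, so \eqref{c2} and \eqref{c3} give $\Theta_2\lesssim\Theta_3$. Use Theorem \ref{main} and monotone convergence.
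\end{proof}

\begin{example}[The critical dimension]
Let $T>1$ and let the meshes be quasi-uniform. We compare two measures on $[0,1]$, both with $\Cc(r)\asymp r^\alpha$ for $r\le1$.

(a) Let $\mu$ be the uniform measure on the Cantor set with two pieces and contraction ratio $2^{-1/\alpha}$. For the L-shaped domain, this ratio is $\frac18$. On the support, $\mu([t-r,t+r])\asymp r^\alpha$ for $r\le1$. Hence
\[
\Ec_h(\mu)\asymp h^{2\beta}.
\]

(b) Let $\mu$ be the law of a number whose binary digits are independent and equal $0$ with probability $p$, where $p^2+(1-p)^2=2^{-\alpha}$. Then, as $h\to0$,
\[
\Ec_h(\mu)\asymp h^{2\beta}|\log h|^{1/2}.
\]
To see this, let $Q_j(t)$ be the dyadic interval of length $2^{-j}$ containing $t$, and put $X_j(t)=2^{j\alpha}\mu(Q_j(t))$. Under $\mu$, this is a product of $j$ independent copies of $X_1$, which is nonconstant, lies in $(0,2)$ and has mean one. In particular, $\sum_{|Q|=2^{-j}}\mu(Q)^2=2^{-j\alpha}$, where $Q$ runs over dyadic intervals. Thus $\Cc(r)\asymp r^\alpha$, and \eqref{c3} gives the upper bound.

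For the lower bound we follow Gundy's argument \cite{Gundy}. Let $n$ be the largest integer with $2^{-n}\ge h^2$, and put $X^*=\max_{0\le j\le n}X_j\le\Mc_h$. For $x\ge1$, stopping the martingale when it first exceeds $x$ gives
\[
\int_{\{X_n>x\}}X_n\,d\mu\le\int_{\{X^*>x\}}X_n\,d\mu\le2x\,\mu\{X^*>x\}.
\]
Integrating against $dx/x$ over $(1,\infty)$, we obtain
\[
2\int X^*\,d\mu\ge\int X_n\log X_n\,d\mu=n\int X_1\log X_1\,d\mu.
\]
The last integral is positive by strict convexity, and $n\asymp|\log h|$.

These two measures show that neither of the outer expressions in \eqref{c3} can replace $\int\Mc_h\,d\mu$ in Theorem \ref{main}.
\end{example}

The loss of order in time can always be avoided, by a partition that depends only on $\mu$.

\begin{corollary}\label{steps}
Let $\mu$ be any probability measure on $[0,T]$, and put $\mu^*(t)=\sup_{r>0}\mu([t-r,t+r])/r$. Choose the partition so that the $N$ integrals $\int_{I_n}\sqrt{\mu^*}\,dt$ are equal. Then $k+\Theta_1\lesssim N^{-1}$, and so, for $h\le h_0$,
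\[
\Ec(\mu)\lesssim N^{-1}+\Theta_2+\Theta_3\lesssim N^{-1}+h,
\]
with constants independent of $\mu$. If $\mu$ is supported in $[0,T_0]$ with $T_0<T$, then every partition with $N$ steps has $\Ec(\mu)\gtrsim(T-T_0)^{3/2}N^{-1}$.
\end{corollary}

\begin{proof}
The weak type inequality $|\{\mu^*>x\}|\lesssim1/x$ implies $\int_0^T\sqrt{\mu^*}\,dt\lesssim1$. Therefore $k_j^2\inf_{I_j}\mu^*\lesssim N^{-2}$ for all $j$. As $\mu^*\ge1/T$ on $[0,T]$, we get $k\lesssim N^{-1}$. For $n\le l\le j\le m$, we have $\mu^*\ge\mu(I_n\cup\dots\cup I_l)/\ell_{nm}$ on $I_j$. Hence
\[
\mu(I_n\cup\dots\cup I_l)\sum_{j=l}^m\frac{k_j^3}{\ell_{nm}^2}\lesssim N^{-2}\sum_{j=l}^m\frac{k_j}{\ell_{nm}}\le N^{-2}.
\]
The upper bound follows from Theorem \ref{main} and Remark \ref{crude}. For the lower bound, take $n=1$, $m=N$ and $l$ with $T_0\in I_l$. H\"older's inequality gives $\Mc_k\ge(T-T_0)^3/(TN)^2$ on $[0,T_0]$.
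\end{proof}

\begin{remark}
The worst amplitude depends on the discretization, but a single amplitude comes close. Consider a sequence of discretizations, with errors $e_n(\sigma)=z-Z$ and worst-case errors $\Ec^{(n)}>0$. Choose continuous admissible $\sigma_n$ with $\|e_n(\sigma_n)\|_\OT\ge\frac12\Ec^{(n)}$. Put $\sigma=\sum_na_nx_n\sigma_n$, where $a_n=1/(2n^2)$ and the $x_n$ are independent and uniform on $[-1,1]$. Given the other variables, the set of $x_n$ for which $\|e_n(\sigma)\|_\OT\le a_n^2\|e_n(\sigma_n)\|_\OT$ has diameter at most $2a_n$, and hence probability at most $a_n$. Since $\sum a_n<1$, some continuous admissible $\sigma$ satisfies $\|e_n(\sigma)\|_\OT\ge\Ec^{(n)}/(8n^4)$ for all $n$. Under geometric refinement, the orders in Corollary \ref{dimension} are therefore attained by fixed data, up to a logarithmic factor.
\end{remark}

\end{document}
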